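\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\one}{\mathbf{1}}

\title{Generation Agreement via Lookahead Anchoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two language models can make identical predictions on every prefix of real text and still write different text, because generation feeds each model prefixes of its own making. We ask when near-optimal next-token loss forces two independently trained models to agree on what they \emph{generate}, without assuming that either is close to the data. For regression, Eaton et al.\ bound disagreement by the loss that could be saved by doubling the model size. We show that for generation doubling is not enough, and we determine what is.

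For responses of $H$ tokens over a vocabulary $\Sigma$, the squared Hellinger distance between the responses of two $\varepsilon$-optimal ReLU networks, or decision trees, is at most $4(\Delta+\varepsilon)$. Here $\Delta$ is the loss saved by multiplying the size, or depth, by $O(|\Sigma|H^2)$. The proof anchors to a model that simulates its own future and avoids tokens after which the two models would disagree. For trees we determine the whole tradeoff up to constants: at blowup $B$, the best possible factor in place of $4$ is infinite for $B<H/8$ and is $\Theta(1+|\Sigma|H^2/B)$ for $B\ge 3H$. For networks we show that a blowup polynomial in $H$ is necessary.
\end{abstract}

\section{Introduction}

Suppose two parties train models of the same size on data from the same distribution, without coordinating. \citet{eaton} show that their predictions must nearly coincide whenever the learning curve is locally flat. If $f_1,f_2$ have squared error within $\varepsilon$ of the optimum $R(\cF_n)$ over networks of size $n$, or trees of depth $n$, then
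\begin{equation}\label{eq:eaton}
\E[(f_1(x)-f_2(x))^2]\le 4\big(R(\cF_n)-R(\cF_{2n})+\varepsilon\big).
\end{equation}
Their \emph{midpoint anchoring} argument observes that the average of two disagreeing models has lower error than they have on average, and is only twice as large. Neither model needs to be accurate. They suggest this as a possible explanation for the agreement seen among large language models.

The expectation in \eqref{eq:eaton} is over inputs drawn from the data. A language model is trained on such inputs, but it is used on inputs that it wrote itself. A model that is far from the data can reach prefixes that have probability zero in training, and the loss places no constraint on what it does there.

In this paper we ask whether independently trained autoregressive models nevertheless \emph{generate} the same distribution of text. We want a guarantee of the same kind as \eqref{eq:eaton}. It should hold for all near-minimizers of the ordinary next-token loss and for all data distributions, and it should depend only on a local stretch of the learning curve. Section~\ref{sec:related} discusses related work.

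\subsection{Our Results}

Models answer a prompt with $H$ tokens from a vocabulary $\Sigma$. We write $D(p,q)\in[0,1]$ for the squared Hellinger distance between the response distributions of models $p$ and $q$, averaged over prompts, and $R(\cF_n)$ for the optimal log loss at complexity $n$. We study the pairs of a \emph{blowup} $B$ and a \emph{factor} $\kappa$ for which all $\varepsilon$-optimal $p,q\in\cF_n$ satisfy
\begin{equation}\label{eq:goal}
D(p,q)\le \kappa\,\big(R(\cF_n)-R(\cF_{Bn})+\varepsilon\big)
\end{equation}
on every data distribution.

\subsubsection{The Lookahead Anchoring Method}

Averaging $p$ and $q$ token by token gains nothing if they agree on all data prefixes. But suppose they disagree on the prefixes that they generate. Then \emph{future disagreement is evidence that the current token is not the one the data would have chosen}, and a larger model can use this evidence.

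Our anchor runs $K$ simulated continuations of the token-wise midpoint, spread over the candidate next tokens. Each continuation raises an alarm with a probability that reflects how much $p$ and $q$ disagree along it. Each alarm lowers the weight of its candidate by $1/(4H)$. In Section~\ref{sec:anchor} we show that, for every $K\le 2|\Sigma|H$, this improves on the average loss of $p$ and $q$ by at least
\[
\frac{K}{8|\Sigma|H}\,D(p,q).
\]
There is no additive Monte Carlo error, because the variance of the simulation is itself bounded in terms of the alarm probability. The anchor appears only in the analysis.

\subsubsection{Applications: Neural Networks and Decision Trees}

In Section~\ref{sec:apps} we compute the anchor exactly with a ReLU network or a tree, at blowup $O(KH)$. So both families satisfy \eqref{eq:goal} with $\kappa=O(1+|\Sigma|H^2/B)$ once $B$ exceeds a constant multiple of $H$. In particular, above a minimal size,
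\[
D(p,q)\le 4\big(R(\cF_n)-R(\cF_{O(|\Sigma|H^2)\,n})+\varepsilon\big).
\]
The same bound holds when the models continue a real prefix of any fixed length.

\subsubsection{Tightness of the Tradeoff}

For trees, each of the three factors in $|\Sigma|\cdot H\cdot H$ is necessary. In Section~\ref{sec:lower} we construct two \emph{exactly} optimal trees that agree on every data prefix and have $D(p,q)\ge 1/2$. On this instance the learning curve is exactly flat for $B<H/8$, and afterwards falls by only $O(B/(|\Sigma|H^2))$. The best factor in \eqref{eq:goal} for trees is therefore as follows.
\begin{center}
\begin{tabular}{c|ccc}
blowup & $B<H/8$ & $3H\le B\le|\Sigma|H^2$ & $B\ge|\Sigma|H^2$\\ \hline
best factor $\kappa$ & $\infty$ & $\Theta(|\Sigma|H^2/B)$ & $\Theta(1)$
\end{tabular}
\end{center}
For networks we prove unconditionally that a constant factor valid at all sizes requires $B=\Omega(H^{1/3})$. We do not know the exact exponent for networks.

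\subsection{Interpreting the Bounds}

Small $D(p,q)$ is a strong conclusion: no test, however expensive, distinguishes a response of $p$ from a response of $q$ with advantage above $\sqrt{2D(p,q)}$. The loss is summed over the response, so a per-token drop of $\delta$ in the learning curve controls responses of length up to order $1/\delta$.

The anchor consists almost entirely of copies of $p$ and $q$. The loss that a model must be unable to save is thus the loss that could be saved by \emph{more computation per token}. Agreement on real prefixes follows if running two models does not help. Agreement in generation follows if looking ahead does not help.

As in \citet{eaton}, flat stretches must exist. Take $B=\Theta(|\Sigma|H^2)$ large enough that $\kappa=4$. Since $0\le R(\cF_n)\le H\log|\Sigma|$, all but $H\log|\Sigma|/\alpha$ of the sizes $n,Bn,B^2n,\dots$ satisfy $D\le4(\alpha+\varepsilon)$, whatever the prompts and the data. Also as in their network and tree results, $\varepsilon$ stands for both sampling and optimization error; we do not analyze a particular optimizer. All of our results concern sampling at temperature one.

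\subsection{Additional Related Work}\label{sec:related}

\paragraph{Agreement and Local Learning Curves}
The form of \eqref{eq:goal}, the two model hierarchies, and the use of a hypothetical anchor come from \citet{eaton}. Their extension to strongly convex losses also measures disagreement on data inputs. \citet{blasiok} used flat stretches of the learning curve earlier, to obtain multicalibration. The log-loss midpoint identity in Section~\ref{sec:prelims} is the ambiguity decomposition of \citet{heskes}.

\paragraph{Closeness to the Data}
Two models that are both close to the data are close to each other. \citet{foster} prove horizon-free Hellinger guarantees for well-specified next-token prediction. \citet{qiao} bound the behavioral distance between two language models using their excess risks over the unrestricted optimum. Under misspecification, errors compound with the horizon \citep{ross}, and \citet{rohatgi} show that next-token objectives must lose a factor $\Omega(H)$ in approximating the data. We compare the two models directly, so our bounds remain informative when both are almost singular to the data.

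\paragraph{Distinguishers and Log Loss}
This is the closest line of work. That distinguishers yield predictors goes back to \citet{yao}; see \citet{vadhan} for log loss. \citet{alvarez} lower the loss by reweighting against a distinguisher. Their sequence-level reweighting needs partition functions, and their efficient version needs a distinguisher for single tokens. \citet{caovempala} use a learning-curve argument to show that loss-minimizing recurrent networks fool bounded distinguishers of the next $k$ tokens. There nodes can be reused over time, whereas tree depth and feed-forward size charge for every evaluation.

A weaker form of one point on our tradeoff can be assembled from these ideas. The likelihood-ratio test between $p$ and $q$ distinguishes one of them from the data. A hybrid argument and Lemma~3 of \citet{alvarez} then lead to $D=O(\sqrt{H(\Delta+\varepsilon)})$ at blowup $O(|\Sigma|H)$, where $\Delta$ is the drop in the learning curve. Our bounds are linear in $\Delta+\varepsilon$, start at blowup $O(H)$, become horizon-free at polynomial blowup, and are optimal for trees. Our lower bound also limits reductions from distinguishers to log loss in general, since on our instance reading one token distinguishes the models from the data.

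\paragraph{Lookahead in Generation}
Reweighting tokens by an estimate of their future is standard in controlled decoding \citep{yang,markovic} and in entropy calibration \citep{braverman,caoliang}. Exact normalization is intractable in general \citep{lin}. We borrow this device and apply it to the disagreement of two models. Our hard instance uses two familiar ideas: a parity is easy once its partial sums are written down \citep{wies}, and training on true prefixes can hide the need to plan \citep{bachmann}.

\section{Preliminaries and Midpoint Lemmas for Log Loss}\label{sec:prelims}

Let $\cX$ be a finite set of prompts in a Euclidean space, let $|\Sigma|\ge2$, and let $P$ be any distribution on $\cX\times\Sigma^H$. Shorter responses can be padded. A \emph{context} $v=(x,y_1,\dots,y_t)$ has length $|v|=t\le H$, and $va$ denotes $v$ followed by the token $a$. For $(x,y)\sim P$ we write $v_t=(x,y_1,\dots,y_t)$, so $v_0=x$.

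A \emph{model} $p$ assigns a distribution $p(\cdot\mid v)$ on $\Sigma$ to every context with $|v|<H$. Sampling from it repeatedly, starting at $v$, defines a distribution $p^v$ on the remaining $H-|v|$ tokens. With natural logarithms, the loss and optimal risk are
\[
L(p)=\E[-\log p^x(y)]=\sum_{t=1}^H\E[-\log p(y_t\mid v_{t-1})],\qquad R(\cF)=\inf_{p\in\cF}L(p).
\]
We call $p\in\cF$ \emph{$\varepsilon$-optimal} if $L(p)\le R(\cF)+\varepsilon$.

\begin{definition}[Generation disagreement]
For models $p,q$, let $Z(v)=\sum_{w}\sqrt{p^v(w)q^v(w)}$, with $Z(v)=1$ if $|v|=H$. Define
\[
D_t(p,q)=\E[1-Z(v_t)],\qquad D(p,q)=D_0(p,q).
\]
\end{definition}

The total variation distance between $p^v$ and $q^v$ lies between $1-Z(v)$ and $\sqrt{2(1-Z(v))}$.

We use the two hierarchies of \citet{eaton}, with distributions as outputs.
\begin{itemize}
\item $\NN_n$ consists of the feed-forward networks with at most $n$ ReLU nodes, wired as any directed acyclic graph. There are $|\Sigma|$ logits, each an affine function of the inputs and nodes, followed by a softmax. The input is $x$ and a one-hot vector for each of the $H$ positions, with the zero vector at unfilled positions.
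\item $\Tree_n$ consists of the axis-aligned threshold trees of depth at most $n$ with a distribution on $\Sigma$ at each leaf. The input is $x$ and an integer in $\{0,\dots,|\Sigma|\}$ for each position, with $0$ at unfilled positions.
\end{itemize}
The \emph{minimal size} $n_0$ is $|\Sigma|$ for networks. For trees it is $H\lceil\log_2(|\Sigma|+1)\rceil$, which is enough depth to read all the tokens in a context.

Fix two models $p,q$ of finite loss and write $\bar L=\frac12(L(p)+L(q))$. They have two natural midpoints. The \emph{sequence midpoint} $g$ and the \emph{token midpoint} $m$ are
\[
g^x(y)=\frac{\sqrt{p^x(y)q^x(y)}}{Z(x)},\qquad
m(a\mid v)=\frac{\sqrt{p(a\mid v)q(a\mid v)}}{\beta(v)},\qquad
\beta(v)=\sum_{a}\sqrt{p(a\mid v)q(a\mid v)}.
\]
Both normalizers lie in $[0,1]$. When one vanishes we use the uniform distribution. This happens with probability zero under $P$, because the losses are finite.

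\begin{lemma}[Midpoint identities for log loss]\label{lem:midpoint}
\[
\bar L-L(g)=\E[-\log Z(x)]\ge D(p,q),\qquad
\bar L-L(m)=\sum_{t=0}^{H-1}\E[-\log\beta(v_t)].
\]
\end{lemma}
\begin{proof}
Take logarithms in the definitions, take expectations under $P$, and use $-\log z\ge1-z$.
\end{proof}

\begin{corollary}[Agreement on data prefixes]\label{cor:prefix}
If $p,q$ are $\varepsilon$-optimal in $\cF_n$, for either hierarchy, then
\[
\sum_{t=0}^{H-1}\E[1-\beta(v_t)]\le R(\cF_n)-R(\cF_{2n})+\varepsilon.
\]
\end{corollary}
\begin{proof}
The constructions of \citet{eaton} give $m\in\cF_{2n}$: average the logits of the two networks, or attach one tree below each leaf of the other. Now apply Lemma~\ref{lem:midpoint}.
\end{proof}

So the token midpoint is cheap, but it sees only data prefixes. The sequence midpoint sees $D(p,q)$, but its next-token probabilities are sums over exponentially many continuations. We next build an anchor that sees $D(p,q)$ at polynomial cost.

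\section{Lookahead Anchoring}\label{sec:anchor}

An \emph{alarm rollout} from a context $v$ proceeds as follows. While $|v|<H$, raise an alarm with probability $1-\beta(v)^2$, independently draw $a\sim m(\cdot\mid v)$, and replace $v$ by $va$. Let $A(v)$ be the probability that at least one alarm is raised. Then $A(v)=0$ if $|v|=H$, and otherwise
\begin{equation}\label{eq:bellman}
1-A(v)=\beta(v)^2\sum_a m(a\mid v)\,\big(1-A(va)\big).
\end{equation}

\begin{algorithm}[H]
\caption{The Lookahead Anchor}\label{alg:anchor}
\DontPrintSemicolon
\KwIn{models $p,q$; integer budget $1\le K\le2|\Sigma|H$; starting length $t_0$; context $v$ with $|v|<H$}
\lIf{$|v|<t_0$}{\Return $\pi(\cdot\mid v)=m(\cdot\mid v)$}
Deal $K$ rollouts to the tokens of $\Sigma$ in cyclic order, beginning at a uniformly random token.\;
For each rollout dealt to a token $a$, run an independent alarm rollout from $va$.\;
Let $X_a$ be the number of rollouts dealt to $a$ that raised an alarm.\;
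\Return $\pi(a\mid v)\ \propto\ m(a\mid v)\,\big(1-\frac{X_a}{4H}\big)$\;
\end{algorithm}

We regard all the randomness of Algorithm~\ref{alg:anchor} as a seed $\omega$ that is drawn once, independently of the data, and reused at every context. Each seed defines an ordinary model $\pi_\omega$. Our analysis uses only the law of the counts $X_a$ at each fixed context, so it holds however the seed is implemented.

We will track the potential
\[
V(v)=1-\eta A(v),\qquad\text{where}\qquad \eta=\frac{K}{4|\Sigma|H}\le\frac12.
\]
We first show that alarms detect generation disagreement, and that the gain from taking the token midpoint pays for the expected increase in $V$.

\begin{lemma}[Alarm probabilities]\label{lem:alarm}
Every context satisfies $A(v)\ge1-Z(v)$. If $|v|<H$, then also
\[
\beta(v)\sum_a m(a\mid v)V(va)\le V(v).
\]
\end{lemma}
\begin{proof}
Splitting off the first token gives $Z(v)=\beta(v)\sum_a m(a\mid v)Z(va)$. Since $\beta(v)^2\le\beta(v)$, backward induction with \eqref{eq:bellman} gives $1-A(v)\le Z(v)$.

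For the second claim, write $\beta=\beta(v)$ and $\lambda=\sum_a m(a\mid v)(1-A(va))\in[0,1]$. By \eqref{eq:bellman}, the right side minus the left side is
\[
(1-\eta+\eta\beta^2\lambda)-\beta(1-\eta+\eta\lambda)=(1-\beta)(1-\eta-\eta\beta\lambda).
\]
This is nonnegative because $\eta\le1/2$.
\end{proof}

Next we bound the loss on a single token by a difference of potentials plus a simulation error. The error depends only on the token that actually occurs, so it will be evaluated only along the data.

\begin{lemma}[Single token progress]\label{lem:token}
Suppose $t_0\le|v|<H$ and $p(a\mid v)q(a\mid v)>0$. Then
\[
\E_\omega[-\log\pi_\omega(a\mid v)]\le-\tfrac12\log\big(p(a\mid v)q(a\mid v)\big)+\log V(v)-\log V(va)+\frac{\eta}{2H}A(va).
\]
\end{lemma}
\begin{proof}
Let $N=K/|\Sigma|=4H\eta$. The number $N_b$ of rollouts dealt to a token $b$ is $\lfloor N\rfloor$ or $\lceil N\rceil$ and has mean $N$. Hence $N_b\le2H$ and $\Var(N_b)\le N$. Given $N_b$, the count $X_b$ is binomial with success probability $A(vb)$. So $\E X_b=NA(vb)$ and
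\[
\Var(X_b)=NA(vb)\big(1-A(vb)\big)+A(vb)^2\,\Var(N_b)\le NA(vb).
\]
The weight $W_b=1-X_b/(4H)$ therefore satisfies
\[
W_b\in[\tfrac12,1],\qquad \E W_b=V(vb),\qquad \Var(W_b)\le\frac{\eta}{4H}A(vb).
\]
By the definitions of $\pi_\omega$ and $m$,
\[
-\log\pi_\omega(a\mid v)=-\tfrac12\log\big(p(a\mid v)q(a\mid v)\big)+\log\Big(\beta(v)\sum_b m(b\mid v)W_b\Big)-\log W_a.
\]
By Jensen's inequality and Lemma~\ref{lem:alarm}, the middle term has expectation at most $\log V(v)$. The second derivative of $-\log$ is at most $4$ on $[\frac12,1]$, so Taylor expansion about $V(va)$ gives
\[
\E[-\log W_a]\le-\log V(va)+2\Var(W_a)\le-\log V(va)+\frac{\eta}{2H}A(va).\qedhere
\]
\end{proof}

When we sum over tokens, the potentials telescope. We start the lookahead at the length where alarms are most likely, so that the accumulated error is at most half of the gain.

\begin{theorem}[Disagreement via the lookahead anchor]\label{thm:anchor}
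For every $1\le K\le2|\Sigma|H$ there is a starting length $t_0$ such that, with positive probability over the seed,
\[
\max_t D_t(p,q)\le\frac{8|\Sigma|H}{K}\big(\bar L-L(\pi_\omega)\big).
\]
\end{theorem}
\begin{proof}
Choose $t_0\in\{0,\dots,H-1\}$ to maximize $\E[A(v_t)]$, and call the maximum $A^*$. Since $A(v_H)=0$, we have $\E[A(v_t)]\le A^*$ for every $t\le H$.

For $t\le t_0$ the anchor predicts $y_t$ with $m$. Because $\beta\le1$, its loss on that token is at most the average of the losses of $p$ and $q$. For $t>t_0$, apply Lemma~\ref{lem:token} with $v=v_{t-1}$ and $a=y_t$. Its hypothesis holds almost surely, as $p$ and $q$ have finite loss. Summing over $t$ and using $V(v_H)=1$ gives
\[
\E_\omega[L(\pi_\omega)]\le\bar L+\E[\log V(v_{t_0})]+\frac{\eta}{2H}\sum_{t=t_0+1}^H\E[A(v_t)]
\le\bar L-\eta A^*+\frac\eta2A^*.
\]
With positive probability $L(\pi_\omega)$ is at most its mean. Finally, $A^*\ge\max_tD_t(p,q)$ by Lemma~\ref{lem:alarm}, and $\eta/2=K/(8|\Sigma|H)$.
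\end{proof}

\section{Decision Trees, Neural Networks, and Lookahead Closure}\label{sec:apps}

To turn Theorem~\ref{thm:anchor} into a learning-curve bound, we must place the anchor in the hierarchy. Any family of models that can compute it will satisfy a bound of the same form.

\subsection{Application to Decision Trees}

\begin{lemma}[Lookahead closure for trees]\label{lem:tree}
If $n\ge n_0$ and $p,q\in\Tree_n$, the seed can be implemented so that $\pi_\omega\in\Tree_{3KHn}$ for every $\omega$.
\end{lemma}
\begin{proof}
Let the seed consist of the first token dealt to and, for each rollout and position, two independent uniform variables. One decides the alarm and the other selects the token. Fix the seed.

The new tree first reads the tokens of the context, using at most $n_0\le n$ tests. It then follows Algorithm~\ref{alg:anchor}, which evaluates $p$ and $q$ at no more than $1+K(H-1)$ contexts. The tokens of each such context are determined by the seed and by earlier tests, so each evaluation needs at most $n$ further tests, all on the prompt. The outcomes determine the output, which we store at the leaf. The depth is at most $n+2n(1+K(H-1))\le3KHn$.
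\end{proof}

\subsection{Application to Neural Networks}

A small ReLU network has no direct way to compute $\beta(v)$, which involves exponentials and square roots. It can, however, toss a coin of bias exactly $\beta(v)^2$. This is why we squared $\beta$ when defining alarms.

\begin{lemma}[An exact alarm from logits]\label{lem:coin}
Let $(p_a)$ and $(q_a)$ be softmax distributions with logits $\ell$ and $\ell'$, and put $\delta=\ell-\ell'$. Independently draw $a\sim p$, $b\sim q$, and $\Theta\ge0$ with $\Pr[\Theta>z]=1/\cosh(z/2)$. Then
\[
\Pr\big[\,|\delta_a-\delta_b|<\Theta\,\big]=\Big(\sum_a\sqrt{p_aq_a}\Big)^2.
\]
\end{lemma}
\begin{proof}
Since $e^{\delta_a-\delta_b}=p_aq_b/(p_bq_a)$, the probability is
\[
\sum_{a,b}p_aq_b\,\frac{2\sqrt{p_aq_bp_bq_a}}{p_aq_b+p_bq_a}.
\]
The fraction is symmetric in $a$ and $b$, so we may replace $p_aq_b$ in front of it by $\frac12(p_aq_b+p_bq_a)$. This leaves $\sum_{a,b}\sqrt{p_aq_a}\sqrt{p_bq_b}$.
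\end{proof}

\begin{lemma}[Lookahead closure for networks]\label{lem:net}
There is an absolute integer constant $C$ with the following property. If $n\ge|\Sigma|$ and $p,q\in\NN_n$, the seed can be implemented so that $\pi_\omega\in\NN_{CKHn}$ almost surely.
\end{lemma}
\begin{proof}
Write $\sigma(z)=\max\{0,z\}$. There are finitely many contexts, so every quantity in a fixed network takes finitely many values. For computed quantities $z,z'$, a computed bit $e$, and a large enough constant $M$, we thus have exactly
\begin{gather*}
\one\{z\ge0\}=\sigma(1+Mz)-\sigma(Mz),\qquad ez=\sigma\big(z+M(2e-1)\big)-Me,\\
\max\{z,z'\}=z+\sigma(z'-z).
\end{gather*}
A softmax sample is the maximizer of the logits after adding independent standard Gumbel variables. We put these variables in the seed, where they become biases. Almost surely there are no ties at any context, and then $O(|\Sigma|)$ nodes produce the one-hot vector of the sample.

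The logits of $m$ are the averages of those of $p$ and $q$. So one copy each of $p$ and $q$, with $O(|\Sigma|)$ further nodes, produces a sample from $m$ and an independent alarm bit. The alarm uses Lemma~\ref{lem:coin}, with $\Theta$ also taken from the seed.

The network must handle all context lengths at once. The bits $e_j=\one\{j\le|v|\}$, $0\le j\le H$, are affine functions of its input. For a rollout dealt to $a$, build a string $\tilde y$ in stages $j=1,\dots,H$, each with fresh seed variables. Stage $j$ computes a sample and an alarm bit at the context $(x,\tilde y_{<j})$. It then sets $\tilde y_j$ to
\begin{itemize}
\item the input token $y_j$, if $e_j=1$;
\item the token $a$, if $e_{j-1}-e_j=1$;
\item the sample, if $e_{j-1}=0$.
\end{itemize}
The alarm is counted only in the third case. This is an alarm rollout from $va$, and it costs $H(2n+O(|\Sigma|))$ nodes.

Each $X_a$ is a sum of $N_a$ computed bits. We multiply it by $e_{t_0}$, which switches off the lookahead when $|v|<t_0$. The function $z\mapsto\log(1-z/(4H))$ on $\{0,\dots,N_a\}$ is computed by linear interpolation with $N_a$ nodes. Adding its value to the logit of $a$ under $m(\cdot\mid v)$ gives the logits of $\pi_\omega$. The total size is $O(KH(n+|\Sigma|))$.
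\end{proof}

\subsection{The Agreement Bound}

\begin{theorem}[Generation agreement]\label{thm:main}
Let $(\cF_n)$ be the tree hierarchy with $C=3$, or the network hierarchy with $C$ as in Lemma~\ref{lem:net}. Let $n\ge n_0$ and $B\ge CH$ be integers. For every data distribution and all $\varepsilon$-optimal $p,q\in\cF_n$,
\[
\max_tD_t(p,q)\le\max\Big\{4,\ \frac{16\,C\,|\Sigma|H^2}{B}\Big\}\,\big(R(\cF_n)-R(\cF_{Bn})+\varepsilon\big).
\]
\end{theorem}
\begin{proof}
Both losses are finite, because $\cF_n$ contains the uniform model. Take $K=\min\{2|\Sigma|H,\lfloor B/(CH)\rfloor\}$. By Lemma~\ref{lem:tree} or Lemma~\ref{lem:net}, some seed satisfies both the conclusion of Theorem~\ref{thm:anchor} and $\pi_\omega\in\cF_{Bn}$. For that seed,
\[
\bar L-L(\pi_\omega)\le R(\cF_n)+\varepsilon-R(\cF_{Bn}).
\]
Since $\lfloor B/(CH)\rfloor\ge B/(2CH)$, the factor $8|\Sigma|H/K$ is at most the stated maximum.
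\end{proof}

\section{Lower Bounds}\label{sec:lower}

At its full budget the anchor considers $|\Sigma|$ candidates, runs about $H$ rollouts for each, and spends up to $H$ steps on each rollout. We now show that a tree can avoid none of these costs.

\subsection{A Matching Lower Bound for Decision Trees}

\begin{theorem}[Tightness for trees]\label{thm:lower}
There is an absolute constant $C'$ with the following property. For every $|\Sigma|\ge2$, $H\ge9$ and $n\ge2n_0$, there are a data distribution and two exact loss minimizers $p,q\in\Tree_n$ such that:
\begin{enumerate}
\item $p$ and $q$ agree at every context that has positive probability under the data, and $D(p,q)\ge1/2$;
\item $R(\Tree_{Bn})=R(\Tree_n)$ for every integer $1\le B<H/8$;
\item for every integer $B\ge1$,
\[
R(\Tree_n)-R(\Tree_{Bn})\le\min\Big\{5,\ \frac{C'B}{|\Sigma|H^2}\Big\}.
\]
\end{enumerate}
\end{theorem}

In the hard instance, the first half of the response is a \emph{proposal}. The second half checks, step by step, whether the prompt has \emph{flagged} that proposal. The data never makes a flagged proposal. The prompt is a table of length exponential in $H$; note that Theorem~\ref{thm:main} does not depend on the length of the prompt.

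Put $h=\lfloor(H-1)/2\rfloor\ge H/4$, $k=\lfloor|\Sigma|/2\rfloor\ge|\Sigma|/3$ and $w=n-n_0\ge n/2$. Identify $2k$ of the tokens with $[k]\times\{\pm1\}$, and let two of them also serve as the bits $0$ and $1$. A proposal is a string $u=((i_1,b_1),\dots,(i_h,b_h))$ of these tokens.

\paragraph{The prompt.}
Draw independent uniform signs $s_{t,i}$ for $t\in[h]$ and $i\in[k]$. They are hidden, and they give each proposal a score
\[
S(u)=\sum_{t=1}^h b_t\,s_{t,i_t}.
\]
Let $\vartheta(z)$ equal $\pi/2$ for $z\le0$, equal $0$ for $z\ge\sqrt h/2$, and be linear in between. Given the signs, draw independent flags $T(u)\sim\mathrm{Bernoulli}(\sin^2\vartheta(S(u)))$. For each proposal $u$, the prompt $x$ contains a \emph{block} of $h$ rows of $w$ bits. Given the signs and flags, the blocks are independent, and block $u$ is uniform subject to having parity $T(u)$.

\paragraph{The response.}
Independently of everything above and of each other, draw uniform $i_1,\dots,i_h\in[k]$ and a uniform element $\xi$ of
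\[
\Xi=\Big\{\xi\in\{\pm1\}^h:\ \sum_t\xi_t\ge\sqrt h/2\Big\}.
\]
The response begins with the proposal $u$ whose tokens are $u_t=(i_t,\xi_ts_{t,i_t})$. Next come bits $z_1,\dots,z_h$, where $z_j$ is the parity of the first $j$ rows of block $u$. The remaining tokens, of which there is at least one, are $0$. Since $S(u)=\sum_t\xi_t\ge\sqrt h/2$, the data always has $z_h=T(u)=0$.

\paragraph{The models.}
The model $p$ draws a uniform proposal, computes each $z_j$ from $z_{j-1}$ and row $j$ (with $z_0=0$), and then emits zeros. The model $q$ is the same, except that its last token is $z_h$. Each reads the tokens of the context and at most one row, so both have depth at most $n_0+w=n$.

\medskip
To predict the proposal better than uniformly, a tree must learn about the hidden signs. We first bound how much it can learn. Fix $t\le h$ and a tree of depth at most $Bn$. Let $\Lambda$ be the leaf that it reaches at the data context $(x,u_{<t})$. Write $s_t=(s_{t,i})_{i\in[k]}$, and let
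\[
G=\big(i_{<t},\ \xi_{<t},\ (s_{t'})_{t'\ne t}\big),\qquad Q=\Big\lfloor\frac{Bn}{hw}\Big\rfloor\le\frac{8B}{H}.
\]
Thus $G$ determines $u_{<t}$, and $Q$ bounds the number of blocks that the tree can read in full.

\begin{lemma}[Information per block]\label{lem:info}
Conditional on any value of $G$, the mutual information between $s_t$ and $\Lambda$ is at most $4\pi^2Q/h$.
\end{lemma}
\begin{proof}
Given $G$, all tests on response tokens have fixed outcomes. So $\Lambda$ is determined by a sequence of adaptively chosen prompt bits, which we may take to be distinct. We apply the chain rule to this sequence.

Condition on the bits read so far. If the next bit is not the last unread bit of its block, it is uniform whatever the value of $s_t$, and it carries no information. Otherwise it completes the block of some proposal $u'$, and it equals $T(u')$ up to a known parity. This happens at most $Q$ times on any path.

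A proper subset of a block is independent of its parity. So, given the signs and the bits read so far, $T(u')$ still has law $\mathrm{Bernoulli}(\sin^2\vartheta(S(u')))$. The score $S(u')$ depends on $s_t$ through a single sign, and $\vartheta$ is $(\pi/\sqrt h)$-Lipschitz. Hence the Bernoulli parameter takes at most two values $\theta_j=\sin^2\vartheta_j$, $j=1,2$, with $|\vartheta_1-\vartheta_2|\le2\pi/\sqrt h$.

If $\theta_1=\theta_2$, the bit carries no information. Otherwise put $\bar\theta=(\theta_1+\theta_2)/2$. For any posterior on $s_t$, the information is at most $\max_j\mathrm{KL}(\mathrm{Bernoulli}(\theta_j)\,\|\,\mathrm{Bernoulli}(\bar\theta))$. Bounding KL divergence by $\chi^2$ divergence, this is at most
\[
\frac{(\theta_1-\theta_2)^2}{4\bar\theta(1-\bar\theta)}
=\frac{\sin^2(\vartheta_1+\vartheta_2)\sin^2(\vartheta_1-\vartheta_2)}{1-\cos^2(\vartheta_1+\vartheta_2)\cos^2(\vartheta_1-\vartheta_2)}
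\le\sin^2(\vartheta_1-\vartheta_2)\le\frac{4\pi^2}{h}.
\]
Summing over the bits that complete a block proves the claim.
\end{proof}

This information is divided among $k$ signs. Moreover, knowing all the signs at all positions is worth only a constant amount of loss. Combining these two facts bounds the learning curve.

\begin{lemma}[Loss of deeper trees]\label{lem:deeper}
Every $f\in\Tree_{Bn}$ satisfies $L(f)\ge h\log(2k)-\min\{5,\ 400\,Q/(kh)\}$.
\end{lemma}
\begin{proof}
Write $\Ent$ for Shannon entropy. Let $\phi(z)$ be $\log2$ minus the entropy of a random sign with mean $z$. Pinsker's inequality and the $\chi^2$ bound give $z^2/2\le\phi(z)\le z^2$.

A sum of $h$ independent uniform signs is symmetric, with second moment $h$ and fourth moment at most $3h^2$. By the Paley--Zygmund inequality, $|\Xi|\ge\frac{3}{32}2^h$. Let $\mu_t=\E[\xi_t\mid\xi_{<t}]$. The chain rule gives
\begin{equation}\label{eq:drift}
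\sum_{t=1}^h\E[\mu_t^2]\le2\sum_{t=1}^h\E[\phi(\mu_t)]=2\big(h\log2-\Ent(\xi)\big)\le2\log\tfrac{32}{3}<5.
\end{equation}

Fix $t\le h$, define $G$ and $\Lambda$ as above for the tree $f$, and let $\rho_i=\E[s_{t,i}\mid G,\Lambda]$. Given $G$, the three objects $(s_t,x)$, $i_t$ and $\xi_t$ are independent, and $\Lambda$ is a function of $x$. Therefore
\[
\Pr[u_t=(i,b)\mid G,\Lambda]=\frac{1+b\mu_t\rho_i}{2k}.
\]
The prediction of $f$ is a function of $\Lambda$. So its expected loss on token $t$ is at least
\begin{equation}\label{eq:entropy}
\Ent(u_t\mid G,\Lambda)=\log(2k)-\E\Big[\frac1k\sum_i\phi(\mu_t\rho_i)\Big]\ge\log(2k)-\E\Big[\mu_t^2\cdot\frac1k\sum_i\rho_i^2\Big].
\end{equation}
Now condition on a value of $G$, which fixes $\mu_t$. The signs $s_{t,i}$ remain independent and uniform. Under this conditioning, Lemma~\ref{lem:info} gives
\[
\sum_i\E[\rho_i^2]\le2\sum_i\E[\phi(\rho_i)]=2\sum_iI(s_{t,i};\Lambda)\le2I(s_t;\Lambda)\le\frac{8\pi^2Q}{h}.
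\]
Also $\rho_i^2\le1$. The last term of \eqref{eq:entropy} is thus at most $\E[\mu_t^2]\min\{1,8\pi^2Q/(kh)\}$. Sum over $t\le h$ using \eqref{eq:drift} and $40\pi^2<400$. The remaining tokens have nonnegative loss.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The data always has $z_h=0$. So $p$ and $q$ agree at all data contexts, and $L(p)=L(q)=h\log(2k)$.

Given a prompt, both models draw a uniform proposal $u$, and they complete it in the same way exactly when $T(u)=0$. Hence $1-Z(x)$ is the fraction of proposals that are flagged. At least half of all proposals have $S(u)\le0$, and all of those are flagged. So $D(p,q)\ge1/2$.

If $B<H/8$ then $Q=0$, and Lemma~\ref{lem:deeper} gives $R(\Tree_{Bn})=h\log(2k)$. Since $H\ge9$, this covers $B=1$, so $p$ and $q$ are exact minimizers. For general $B$, the third claim follows from Lemma~\ref{lem:deeper} and $Q/(kh)\le96B/(|\Sigma|H^2)$.
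\end{proof}

\begin{corollary}[The optimal factor for trees]
Fix $|\Sigma|\ge2$, $H\ge9$ and $n\ge2n_0$. Let $\kappa(B)$ be the smallest factor for which \eqref{eq:goal} holds for $\Tree_n$, over all prompt sets, data distributions and $\varepsilon\ge0$. Then $\kappa(B)=\infty$ for $B<H/8$. For $B\ge3H$,
\[
\kappa(B)=\Theta\Big(1+\frac{|\Sigma|H^2}{B}\Big),
\]
with absolute implied constants.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. The lower bounds follow from Theorem~\ref{thm:lower} with $\varepsilon=0$.
\end{proof}

\subsection{A Polynomial Lower Bound for Neural Networks}

Query arguments do not apply to networks, but a capacity argument shows that the blowup must still grow with the horizon. We use two known facts. The signs of a ReLU architecture with $W$ parameters and $U$ nodes form a class of VC dimension $O(WU)$ \citep{bartlett}. A class of VC dimension $d$ has Rademacher complexity $O(\sqrt{d/M})$ on any $M$ points \citep[Section~8.3]{vershynin}.

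\begin{theorem}[Networks need a polynomial blowup]\label{thm:netlower}
Let $\Sigma=\{0,1\}$. There are absolute constants $n_1$ and $C''$ with the following property. For all $H\ge2$ and $n\ge1$, there are a data distribution and $p,q\in\NN_{n_1}$ with
\[
D(p,q)\ge\tfrac13,\qquad \max\{L(p),L(q)\}\le R(\NN_n)+C''\sqrt{n^3/H}.
\]
\end{theorem}
\begin{proof}
Let $M=H-1$ and let the prompt $x$ be uniform on $\{1,\dots,M\}\subset\R$. The response is $(\tau_x,0,\dots,0)$, for a table $\tau\in\{0,1\}^M$ chosen below.

Let $p$ emit a uniform bit followed by zeros. Let $q$ do the same, except that it emits $1$ at a context of length $j\ge1$ if $x=j$ and $y_1\ne\tau_j$. Then $L(p)=L(q)=\log2$ and $D(p,q)=1/2$. With $e_i=\one\{i\le|v|\}$, both $j=\sum_ie_i$ and $\tau_j=\sum_{i\le M}\tau_i(e_i-e_{i+1})$ are affine functions of the input. So the gates in the proof of Lemma~\ref{lem:net} compute the condition with $O(1)$ nodes. Replacing deterministic outputs by sufficiently large finite logits gives networks of constant size with $D\ge1/3$ and losses at most $\log2+H^{-1/2}$.

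Now let $f\in\NN_n$. At contexts of length zero, the difference $\gamma(x)$ of its logits is a ReLU network with one input, at most $n$ nodes and $O(n^2)$ parameters. All such networks fit in one fully connected acyclic architecture. So the functions $\operatorname{sign}(\gamma(x)-\theta)$, over all $f$ and all $\theta\in\R$, have VC dimension $O(n^3)$. By the Rademacher bound, some table $\tau$ satisfies
\[
\sup_{f,\theta}\ \E_x\big[(2\tau_x-1)\operatorname{sign}(\gamma(x)-\theta)\big]=O\big(\sqrt{n^3/M}\big).
\]
For a standard logistic $\theta$ we have $\E_\theta[\operatorname{sign}(\gamma(x)-\theta)]=2f(1\mid x)-1$. Hence, for every $f\in\NN_n$,
\[
\log2-L(f)\le\E_x\big[\log(2f(\tau_x\mid x))\big]\le\E_x\big[2f(\tau_x\mid x)-1\big]=O\big(\sqrt{n^3/H}\big).\qedhere
\]
\end{proof}

Suppose \eqref{eq:goal} holds for networks at some size $n\ge n_1$. Apply Theorem~\ref{thm:netlower} with $Bn$ in place of $n$, and take $\varepsilon=\max\{L(p),L(q)\}-R(\NN_n)$. This gives $\kappa^2(Bn)^3=\Omega(H)$. At any fixed size, a constant factor therefore requires $B=\Omega(H^{1/3})$.

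\begin{thebibliography}{99}

\bibitem[Alvarez-Melis et al.(2022)]{alvarez}
D.~Alvarez-Melis, V.~Garg, and A.~T. Kalai. Why GANs are overkill for NLP. arXiv:2205.09838, 2022.

\bibitem[Bachmann and Nagarajan(2024)]{bachmann}
G.~Bachmann and V.~Nagarajan. The pitfalls of next-token prediction. In \emph{ICML}, 2024.

\bibitem[Bartlett et al.(2019)]{bartlett}
P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[B{\l}asiok et al.(2024)]{blasiok}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, A.~T. Kalai, and P.~Nakkiran. Loss minimization yields multicalibration for large neural networks. In \emph{ITCS}, 2024.

\bibitem[Braverman et al.(2020)]{braverman}
M.~Braverman, X.~Chen, S.~Kakade, K.~Narasimhan, C.~Zhang, and Y.~Zhang. Calibration, entropy rates, and memory in language models. In \emph{ICML}, 2020.

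\bibitem[Cao et al.(2025)]{caoliang}
S.~Cao, G.~Valiant, and P.~Liang. On the entropy calibration of language models. In \emph{NeurIPS}, 2025.

\bibitem[Cao and Vempala(2025)]{caovempala}
X.~Cao and S.~S. Vempala. Provable long-range benefits of next-token prediction. arXiv:2512.07818, 2025.

\bibitem[Eaton et al.(2026)]{eaton}
E.~Eaton, S.~Goel, M.~Hussing, M.~Kearns, A.~Roth, S.~Sengupta, and J.~Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.

\bibitem[Foster et al.(2024)]{foster}
D.~J. Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In \emph{NeurIPS}, 2024.

\bibitem[Heskes(1998)]{heskes}
T.~Heskes. Bias/variance decompositions for likelihood-based estimators. \emph{Neural Computation}, 10(6), 1998.

\bibitem[Lin et al.(2021)]{lin}
C.-C. Lin, A.~Jaech, X.~Li, M.~R. Gormley, and J.~Eisner. Limitations of autoregressive models and their alternatives. In \emph{NAACL}, 2021.

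\bibitem[Markovic-Voronov et al.(2026)]{markovic}
J.~Markovic-Voronov, W.~Zhu, B.~Long, Z.~Wang, S.~Gupta, K.~Behdin, B.-C. Chen, and D.~Agarwal. Sampling for quality: Training-free reward-guided LLM decoding via sequential Monte Carlo. arXiv:2604.16453, 2026.

\bibitem[Qiao et al.(2026)]{qiao}
D.~Qiao, C.~Ding, and J.~Fan. Mapping and measuring the behavioral evolution of large language models. arXiv:2608.11027, 2026.

\bibitem[Rohatgi et al.(2025)]{rohatgi}
D.~Rohatgi, A.~Block, A.~Huang, A.~Krishnamurthy, and D.~J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. arXiv:2502.12465, 2025.

\bibitem[Ross and Bagnell(2010)]{ross}
S.~Ross and J.~A. Bagnell. Efficient reductions for imitation learning. In \emph{AISTATS}, 2010.

\bibitem[Vadhan and Zheng(2012)]{vadhan}
S.~Vadhan and C.~J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. In \emph{STOC}, 2012.

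\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wies et al.(2023)]{wies}
N.~Wies, Y.~Levine, and A.~Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. In \emph{ICLR}, 2023.

\bibitem[Yang and Klein(2021)]{yang}
K.~Yang and D.~Klein. FUDGE: Controlled text generation with future discriminators. In \emph{NAACL}, 2021.

\bibitem[Yao(1982)]{yao}
A.~C. Yao. Theory and applications of trapdoor functions. In \emph{FOCS}, 1982.

\end{thebibliography}

\end{document}
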